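# Communities from Seed Sets by an Extremal Argument

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Andersen and Lang explains why a lazy random walk can grow a seed set into a community in an undirected graph. Let $0<\phi\le1$, and suppose that after $\lfloor 4\phi^{-2}\ln(16\beta)\rfloor$ steps the walk has at least $7/8$ of its probability on a set whose volume is at most half that of the graph and at most $\beta$ times that of the seed. Then some sweep cut seen along the way has conductance at most $\phi$, and the degree-normalized probability drops sharply across it. We give a short, self-contained proof with the constants as stated. The cut is the maximizer of a single ratio, and both of its properties follow from one inequality.

**Categories and Subject Descriptors**

G.2.2 [**Discrete Mathematics**]: Graph Theory

**General Terms**

Algorithms, Theory

**Keywords**

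seed sets, lazy random walks, sweep cuts, conductance, extremal argument

## 1. INTRODUCTION

This paper concerns the following question: if a random walk started on a seed set stays mostly inside some set of modest size, why must sorting the vertices by probability reveal a community? Andersen and Lang [2, Theorem 1] show that, for suitable parameters, one of the resulting sweep cuts has two properties at once. Its conductance is small, and there is a gap between the probabilities just inside and just outside it. The gap is what makes the cut robust to small errors in the computed probabilities.

Their proof applies a lemma of Spielman and Teng [9, Lemmas 3.7–3.9], which builds on the work of Lovász and Simonovits [4, 5]. That argument follows a concave curve recording the largest probability on each volume. One shows that the curve never rises, and that it falls below a chord at each sweep set of large conductance. Sweep sets with small conductance but no gap form a separate case, which costs an additive error at every step. An induction then bounds the curve by a decaying square root plus the accumulated error, and the parameters are balanced to reach a contradiction.

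Later treatments reach different conclusions. Kwok and Lau [3] and Oveis Gharan and Trevisan [8] give compact versions of the induction, for conductance without the gap. The journal version of the Spielman–Teng algorithm [10] replaces the gap by a lower bound on probability. Andersen and Chung [1] derive small conductance from a sharp drop, but for PageRank vectors. We know of no proof of the full theorem other than the one outlined above.

Our proof names the cut directly. Among all times and all vertex sets, we choose the pair that maximizes excess probability divided by a benchmark, which is concave in the volume and decays with time. Maximality forces this set to be a sweep set. We then compare it with a slightly smaller set and a slightly larger one. Making the comparison one step earlier bounds the conductance, and making it at the same step gives the gap. The monotonicity lemma, the case distinction, the additive error and the induction on the curve are all unnecessary.

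### 1.1 Discussion of the method

The argument depends on the choice of benchmark. With the customary square root, it would not prevent the maximizer from holding very little probability, and the resulting gap would be too small. We use the exponent $1/\ln(16\beta)$ in place of $1/2$. This power changes by only a constant factor between the volume of the seed and $\beta$ times that volume, which forces the maximizer to hold a constant fraction of the probability. Its relative curvature is of order $1/\ln(16\beta)$, and this accounts for the logarithm in both the number of steps and the gap.

Several ingredients are borrowed. Writing one lazy step as an average of two fractional sets, as in equation (8), is the idea of Lovász and Simonovits [4, 5]; see also Morris and Peres [7, Lemma 10]. Montenegro [6] uses general concave functions in place of the square root to analyze evolving sets. Examining the point where a function touches a barrier is the usual way to prove a maximum principle. Our contribution is the observation that, with a small exponent, the touching set already satisfies both conclusions of the theorem.

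The proof also supplies a constant. In the notation below, the theorem in [2] states a gap of $\phi/(4\ln(16\beta)k)$, whereas substituting the parameters of its proof into its Lemma 3 gives $\phi/(16\ln(16\beta)\bar k)$. For a cut with at most half of the total volume, this is a quarter of the stated value. We prove the stated bound, and in section 2.6 we also recover the other one, with 8 in place of 16.

## 2. RANDOM WALKS AND THE EXTREMAL CUT

Sections 2.1 and 2.2 fix definitions. Section 2.3 introduces the benchmark, and section 2.4 chooses the extremal set. Section 2.5 proves the theorem, and section 2.6 gives a variant. No outside results are used beyond elementary calculus.

### 2.1 Notation

The graph is undirected and unweighted, with vertex set $V$, $m$ edges and no isolated vertices. We write $A$ for its adjacency matrix, $d(v)$ for the degree of $v$, and $D$ for the diagonal matrix of degrees.

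A *fractional set* is a function $f:V\to[0,1]$, and its volume is $\mathrm{Vol}(f)=\sum_v d(v)f(v)$. We identify ordinary sets with their indicator functions. For $x\in[0,2m]$, put $\bar x=\min(x,2m-x)$. If a set $B$ has volume $x\in(0,2m)$ and $\partial(B)$ is the set of edges leaving it, then its conductance is
$$\phi(B)=|\partial(B)|/\bar x .$$
The distribution $\psi_B$ gives probability $d(v)/\mathrm{Vol}(B)$ to each $v\in B$.

### 2.2 Walks, sweeps and excess probability

Fix a nonempty seed set $S$, and let
$$M=\tfrac12(I+AD^{-1}),\qquad p_t=M^t\psi_S,\qquad r_t(v)=p_t(v)/d(v).$$
Order the vertices by decreasing $r_t$, breaking ties arbitrarily. The *sweep sets* at time $t$ are the initial segments of this order that lie in the support of $p_t$.

List the values $r_t(v)$ in the same order, repeating each one $d(v)$ times, and let $q_t(i)$ be the $i$th entry. As in [9, Lemma 3.7], nonintegral arguments are rounded up. We also put $q_t(0)=q_t(1)$, so that $q_t$ is a nonincreasing function on $[0,2m]$. Filling vertices in sweep order until the volume reaches $x$ produces a fractional set of probability $\int_0^x q_t$.

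The *excess* of a fractional set at time $t$ is
$$X_t(f)=\langle p_t-\psi_V,f\rangle=\langle p_t,f\rangle-\frac{\mathrm{Vol}(f)}{2m}.$$
Each value of $r_{t+1}=\frac12(I+D^{-1}A)r_t$ is an average of values of $r_t$, so $r_t\le1/\mathrm{Vol}(S)$ at all times. Also, no set has probability greater than 1. Thus every set $B$ satisfies
$$X_t(B)\le p_t(B)\le\frac{\mathrm{Vol}(B)}{\mathrm{Vol}(S)}
\qquad\text{and}\qquad
X_t(B)\le1-\frac{\mathrm{Vol}(B)}{2m}.\tag{1}$$

### 2.3 A concave benchmark

Our benchmark is a weighted geometric mean of the two bounds in (1). For $0<\gamma<1$, let
$$g(x)=\Big(\frac{x}{\mathrm{Vol}(S)}\Big)^{\gamma}\Big(1-\frac{x}{2m}\Big)^{1-\gamma},\qquad\kappa=\gamma(1-\gamma).$$

**Lemma 1.** *The function $g$ is strictly concave on $[0,2m]$. If $0<k<2m$, $0\le h\le\bar k$ and $w=\frac1k+\frac1{2m-k}$, then*
$$g(k-h)+g(k+h)\le g(k)\,(2-\kappa w^2h^2).$$

*Proof.* Differentiating twice gives
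$$-g''(x)=\kappa\Big(\frac1x+\frac1{2m-x}\Big)^2g(x).$$
This is a positive multiple of $x^{\gamma-2}(2m-x)^{-1-\gamma}$, which is convex because its logarithm is convex. Hence $g''(k-y)+g''(k+y)\le2g''(k)=-2\kappa w^2g(k)$ for $0\le y<\bar k$. Integrate twice in $y$, starting from 0. The case $h=\bar k$ follows by continuity. □

### 2.4 The extremal set

Fix $0<\phi\le1$ and $\beta>1/16$, and put
$$L=\ln(16\beta),\qquad T=4L/\phi^2,\qquad N=\lfloor T\rfloor .$$
In this section we assume that there is a set $C$ with
$$\mathrm{Vol}(C)\le m,\qquad \mathrm{Vol}(C)\le\beta\,\mathrm{Vol}(S),\qquad p_N(C)\ge\tfrac78.\tag{2}$$
By (1) we have $\beta\ge7/8$, so $L>1$ and $\phi^2N\ge4L-1\ge3L$. Take
$$\gamma=1/L,\qquad\rho=1-\kappa\phi^2/2 .$$
For an integer $0\le\tau\le N$ and a set $B\ne\emptyset,V$, define the *score* of $(\tau,B)$ to be
$$\frac{X_\tau(B)}{\rho^{\tau}\,g(\mathrm{Vol}(B))}.$$
Choose a pair $(t,U)$ of maximum score, and call that score $\lambda$. Write
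$$k=\mathrm{Vol}(U),\qquad w=\frac1k+\frac1{2m-k},\qquad R=\frac{X_t(U)}{1-k/2m}.$$
Comparing this pair with $(N,C)$ shows that $t$ is not the starting time and that $U$ carries substantial probability.

**Lemma 2.** *We have $\lambda>1$, $t\ge1$ and $\kappa R>1/(4L)$.*

*Proof.* Let $z=\mathrm{Vol}(C)/2m\le\frac12$. Then $X_N(C)\ge\frac78-z\ge\frac34(1-z)$. Since $(16\beta)^\gamma=e$,
$$\lambda\rho^N\ \ge\ \frac{X_N(C)}{g(\mathrm{Vol}(C))}\ \ge\ \frac34\Big(\frac{1-z}{\beta}\Big)^{\gamma}\ \ge\ \frac34(2\beta)^{-\gamma}\ =\ \frac{3}{4e}\,8^\gamma.\tag{3}$$
Now $\rho^{-N}\ge e^{\kappa\phi^2N/2}\ge e^{3(1-\gamma)/2}$ and $8^\gamma\ge e^{3\gamma/2}$, so $\lambda\ge\frac34\sqrt e>1$. In particular, $X_t(U)>0$. The two bounds in (1) give, in turn,
$$\lambda\rho^t=\Big(\frac{X_t(U)}{k/\mathrm{Vol}(S)}\Big)^{\gamma}R^{1-\gamma}\ \le\ R^{1-\gamma}\ \le\ 1.\tag{4}$$
This rules out $t=0$. Since $\rho^t\ge\rho^N$, (3) and (4) also give $(8R)^{1-\gamma}\ge6/e$. Taking logarithms and using $\ln y\le y/e$, we obtain
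$$\tfrac34<\ln6-1\le(1-\gamma)\ln(8R)<3(1-\gamma)R .$$
Thus $(1-\gamma)R>1/4$, which is the last claim. □

Comparing $U$ with the other sets gives the rest of what we need.

**Lemma 3.** *The set $U$ is a sweep set at time $t$. Moreover, if $0\le\tau\le N$, $0\le h\le\bar k$, and $f_-,f_+$ are fractional sets of volumes $k-h$ and $k+h$, then*
$$X_\tau(f_-)+X_\tau(f_+)\le\rho^{\tau-t}\,X_t(U)\,(2-\kappa w^2h^2).\tag{5}$$

*Proof.* Every fractional set $f$ satisfies
$$X_\tau(f)\le\lambda\rho^\tau g(\mathrm{Vol}(f)).\tag{6}$$
Indeed, the left side minus the right side is convex on the cube $[0,1]^V$, so it is enough to check the corners. There (6) is the definition of $\lambda$, except at $\emptyset$ and $V$, where both sides vanish. Equality holds at $(t,U)$, so (5) follows from (6) and Lemma 1.

Let $\theta=\frac1{2m}+\lambda\rho^tg'(k)$. Because $g$ lies strictly below its tangent at $k$ at every other point, (6) gives
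$$p_t(B)-p_t(U)<\theta\,(\mathrm{Vol}(B)-k)\qquad\text{whenever }\mathrm{Vol}(B)\ne k.\tag{7}$$
Removing one vertex from $U$ shows that $r_t>\theta$ on $U$. Adding one vertex shows that $r_t<\theta$ outside $U$. As $U\ne V$, we have $\theta>0$. Hence $U$ is a sweep set, however ties are broken. □

### 2.5 The community of a seed set

We can now prove Theorem 1 of [2]. Our statement makes its implicit conventions explicit. The number of steps is rounded down, $T$ and $a$ are positive, and $\phi\le1$, since otherwise one of the arguments of $q_t$ would fall outside $[0,2m]$.

**Theorem 1.** *Let $S$ be a nonempty seed set, let $0<\phi\le1$, $\beta>1/16$ and $a>0$, and put $T=4\phi^{-2}\ln(16\beta)$. Suppose that some set $C$ with $\mathrm{Vol}(C)\le m$ satisfies*
$$p_{\lfloor T\rfloor}(V\setminus C)\le a\,\phi(C)\,T,\qquad
\frac{\mathrm{Vol}(C)}{\mathrm{Vol}(S)}\le\beta,\qquad
\phi(C)\le\frac{\phi^2}{32a\ln(16\beta)}.$$
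*Then at some time $t\le T$ there is a sweep set $U$, of volume $k$, for which*

1. $\phi(U)\le\phi$, *and*
2. $q_t(k-\phi\bar k)-q_t(k+\phi\bar k)\ \ge\ \dfrac{\phi}{4\ln(16\beta)\,k}$.

*The same conclusion holds if $C$ is only assumed to satisfy (2).*

*Proof.* The hypotheses give $a\phi(C)T\le1/8$, so (2) holds. Let $(t,U)$ be the extremal pair of section 2.4. By Lemma 3, $U$ is a sweep set. We apply (5) twice, using $X_t(U)>0$ and $w\ge1/\bar k$.

*Conductance.* Let $h=|\partial(U)|$, which is at most $\bar k$. Let $n(v)$ be the fraction of the neighbors of $v$ that lie in $U$, and put
$$f_-=\min(1_U,n),\qquad f_+=\max(1_U,n).$$
Thus $f_-$ equals $n$ on $U$ and 0 elsewhere, while $f_+$ equals 1 on $U$ and $n$ elsewhere. Their volumes are $k-h$ and $k+h$, and $f_-+f_+=1_U+n=2M^{\top}1_U$. Since $t\ge1$ and $M\psi_V=\psi_V$,
$$2X_t(U)=X_{t-1}(f_-)+X_{t-1}(f_+).\tag{8}$$
Now (5) with $\tau=t-1$ gives $2\rho\le2-\kappa w^2h^2$. By the definition of $\rho$, this says that $wh\le\phi$. Hence $\phi(U)=h/\bar k\le\phi$.

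*Gap.* This time let $h=\phi\bar k$, and let $f_-$ and $f_+$ fill the vertices in the sweep order of time $t$ up to volumes $k-h$ and $k+h$. Filling up to volume $k$ gives $U$ itself. Since $q_t$ is nonincreasing, (5) with $\tau=t$ gives
$$\begin{aligned}
h\,\big(q_t(k-h)-q_t(k+h)\big)&\ge\int_{k-h}^{k}q_t-\int_k^{k+h}q_t\\
&=2X_t(U)-X_t(f_-)-X_t(f_+)\\
&\ge\kappa w^2h^2X_t(U).
\end{aligned}$$
Finally, $wh\ge\phi$ and $wX_t(U)=R/k$. By Lemma 2, the gap is at least $\kappa\phi R/k>\phi/(4Lk)$. □

The maximization ranges over all vertex sets, but only in the analysis. Since the maximizer is a sweep set, it is among the cuts that the usual sweeps already examine.

### 2.6 Measuring the gap by the smaller side

Theorem 1 measures the gap against $k$. When $U$ occupies most of the graph, a bound in terms of $\bar k$ is stronger. The same argument gives such a bound if the benchmark is made symmetric. This is not needed for Theorem 1.

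**Theorem 2.** *Under the hypotheses of Theorem 1, at some time $t\le T$ there is a sweep set $U$ of volume $k$, possibly different from the one found above, with $\phi(U)\le\phi$ and*
$$q_t(k-\phi\bar k)-q_t(k+\phi\bar k)\ge\frac{\phi}{8\ln(16\beta)\,\bar k}.$$

*Proof.* Keep $\gamma$, $\kappa$ and $\rho$. Choose the extremal pair using $g(x)=(\bar x/\mathrm{Vol}(S))^\gamma$, and put $w=1/\bar k$.

We first redo Lemma 2. In place of (3), the bound $X_N(C)\ge3/8$ gives
$$\lambda\rho^N\ge\tfrac38\beta^{-\gamma}=\tfrac{3}{8e}16^\gamma .$$
From $\phi^2N\ge4L-1$ we get $\rho^{-N}\ge e^{(1-\gamma)(2-\gamma/2)}\ge e^{2-5\gamma/2}$. Since $16>e^{5/2}$, it follows that $\lambda\ge3e/8>1$.

By (1) and $\mathrm{Vol}(S)\le2m$, we have $X_t(U)\le\bar k/\mathrm{Vol}(S)$. So in place of (4) we have $\lambda\rho^t\le X_t(U)^{1-\gamma}\le1$. Thus $t\ge1$ and $(16X_t(U))^{1-\gamma}\ge6/e$. Taking logarithms as before gives $\frac34<6(1-\gamma)X_t(U)$, that is, $\kappa X_t(U)>1/(8L)$.

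The new $g$ is the minimum of the strictly concave functions $(x/\mathrm{Vol}(S))^\gamma$ and $((2m-x)/\mathrm{Vol}(S))^\gamma$, so it is concave. Let $g_0$ be one of the two that agrees with $g$ at $k$. Then $-g_0''$ is convex, and it equals $\kappa w^2g(k)$ at $k$. Since $g\le g_0$, the inequality of Lemma 1 holds for $g$. Lemma 3 also holds, with $g_0'(k)$ in place of $g'(k)$. The two applications of (5) in the proof of Theorem 1 now give $\phi(U)\le\phi$ and a gap of at least $\kappa\phi X_t(U)/\bar k>\phi/(8L\bar k)$. □

## 3. REFERENCES

[1] Reid Andersen and Fan Chung. Detecting sharp drops in PageRank and a simplified local partitioning algorithm. In *TAMC*, pages 1–12, 2007.

[2] Reid Andersen and Kevin J. Lang. Communities from seed sets. In *WWW*, pages 223–232, 2006.

[3] Tsz Chiu Kwok and Lap Chi Lau. Finding small sparse cuts locally by random walk. arXiv:1204.4666, 2012.

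[4] László Lovász and Miklós Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In *FOCS*, pages 346–354, 1990.

[5] László Lovász and Miklós Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*, 4(4):359–412, 1993.

[6] Ravi Montenegro. Sharp edge, vertex, and mixed Cheeger type inequalities for finite Markov kernels. arXiv:math/0606167, 2006.

[7] Ben Morris and Yuval Peres. Evolving sets, mixing and heat kernel bounds. *Probability Theory and Related Fields*, 133:245–266, 2005. arXiv:math/0305349.

[8] Shayan Oveis Gharan and Luca Trevisan. Approximating the expansion profile and almost optimal local graph clustering. In *FOCS*, 2012. arXiv:1204.2021.

[9] Daniel A. Spielman and Shang-Hua Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In *STOC*, pages 81–90, 2004. Lemma numbers refer to arXiv:cs/0310051v1.

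[10] Daniel A. Spielman and Shang-Hua Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM Journal on Computing*, 42(1):1–26, 2013. arXiv:0809.3232.
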